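\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf a}
\newcommand{\bd}{\mathbf d}
\newcommand{\bff}{\mathbf f}
\newcommand{\bu}{\mathbf u}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cV}{\mathcal V}
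\newcommand{\fA}{\mathfrak A}
\newcommand{\fD}{\mathfrak D}
\newcommand{\e}{\varepsilon}

\begin{document}

\title{Generic Well-Posedness, at All Nonzero Initial States,\\ of a Mixed Linear Quadratic Problem\\ with a Controlled Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \emph{mixed linear quadratic} (MLQ) problem of Huang, Li and Yong, one chooses a control, which acts on the drift and the diffusion, and a stopping time, at which a second stage begins. They proved that an optimal pair, if there is one, is obtained from two stochastic Riccati equations and an \emph{optimal time} (OT) problem. We remove the existence hypothesis for generic data. Controls are unconstrained, the weights satisfy the standard positivity conditions, and the first-stage coefficients are bounded and continuous. For a dense $G_\delta$ set of such data, in any dimension and for \emph{every} nonzero initial state, Problems (MLQ) and (OT) each have exactly one solution adapted to the given scalar Brownian motion. The optimal time and the first-stage control are stable, and the value function is continuously differentiable. This holds among random data and also among deterministic data. An example shows that exceptional data may have no optimal pair. If the first state has dimension at least two, then for an open dense set of deterministic data no deterministic time is optimal at any nonzero initial state.
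\end{abstract}

\section{Preliminary and Problem Formulation}

Fix $T>0$ and a scalar Brownian motion $W$ on a complete probability space, with augmented natural filtration $\mathbb F=\{\cF_t\}$. Denote by $\mathcal T$ the set of $\mathbb F$-stopping times with values in $[0,T]$, and put $\mathcal U=L^2_{\mathbb F}(0,T;\R^m)$, with norm $\|\cdot\|$. A pair $(u,\tau)\in\mathcal U\times\mathcal T$ drives the two-stage system
\begin{equation}
\left\{\begin{aligned}
&dX_1=(A_1X_1+B_1u)\,dt+(C_1X_1+D_1u)\,dW,&&t\in[0,\tau],\\
&dX=(AX+Bu)\,dt+(CX+Du)\,dW,&&t\in[\tau,T],\\
&X_1(0)=x_1\in\R^{n_1},\qquad X(\tau)=K(\tau)X_1(\tau)\in\R^n,
\end{aligned}\right.
\end{equation}
at the cost
\begin{equation}
\begin{aligned}
J(x_1;u,\tau)=\frac12\E\Big\{&\int_0^\tau\big[\ip{Q_1X_1}{X_1}+\ip{R_1u}{u}\big]dt+\ip{G_1(\tau)X_1(\tau)}{X_1(\tau)}\\
&+\int_\tau^T\big[\ip{QX}{X}+\ip{Ru}{u}\big]dt+\ip{GX(T)}{X(T)}\Big\}.
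\end{aligned}
\end{equation}
The following hypothesis is assumed throughout.

\medskip
\textbf{(H1)} All coefficients are bounded and progressively measurable ($G$ is $\cF_T$-measurable), and $G_1,K$ have continuous paths. The weights are symmetric, $Q_1,G_1,Q,G\ge0$, and $R_1,R\ge\delta I$ for some $\delta>0$.

\medskip
\fbox{\textbf{Problem (MLQ)}} Given $x_1$, attain $V(x_1)=\inf\{J(x_1;u,\tau):(u,\tau)\in\mathcal U\times\mathcal T\}$.

\medskip
The second stage has the stochastic Riccati equation
\begin{equation}\label{ric}
\left\{\begin{aligned}
&dP=-\big[PA+A^\top P+C^\top PC+\Lambda C+C^\top\Lambda+Q-\Psi^\top(R+D^\top PD)\Psi\big]dt+\Lambda\,dW,\\
&\Psi=(R+D^\top PD)^{-1}(B^\top P+D^\top PC+D^\top\Lambda),\qquad P(T)=G.
\end{aligned}\right.
\end{equation}
By Tang \cite{T1,T2}, it has a unique adapted solution with $P$ bounded, continuous and nonnegative. Moreover, from any stopping time $\zeta$ and any square integrable $\cF_\zeta$-measurable state $\xi$, the corresponding linear quadratic problem has the unique optimal control $u=-\Psi X$, with conditional cost $\frac12\ip{P(\zeta)\xi}{\xi}$. Put
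\[
\Gamma=G_1+K^\top PK .
\]
Let $P_1^\tau,\Psi_1^\tau$ be given by \eqref{ric} on $[0,\tau]$, with the first-stage coefficients and the terminal value $\Gamma(\tau)$. Tang's theorem covers this equation too, after all its coefficients except $R_1$ are set to zero on $(\tau,T]$.

\medskip
\fbox{\textbf{Problem (OT)}} Given $x_1$, minimize $\ip{P_1^\tau(0)x_1}{x_1}$ over $\tau\in\mathcal T$.

\medskip
These problems were introduced by Huang, Li and Yong \cite{HLY}. Their main result, Theorem 4.1, says that \emph{if} $(\bar u,\bar\tau)$ solves Problem (MLQ), then $\bar\tau$ solves Problem (OT) and
\begin{equation}\label{feedback}
\bar u=-\Psi_1^{\bar\tau}\bar X_1\ \text{ on }[0,\bar\tau),\qquad
\bar u=-\Psi\bar X\ \text{ on }[\bar\tau,T],\qquad
V(x_1)=\tfrac12\ip{P_1^{\bar\tau}(0)x_1}{x_1}.
\end{equation}
It does not say whether either problem has a solution, or whether these conditions determine one. The cost is not convex in $(u,\tau)$, and $\mathcal T$ is not compact. Existence and uniqueness can both fail (Example \ref{ex} and Remark \ref{rem}). We shall prove that both hold, at all $x_1\ne0$ simultaneously, for generic data in the following spaces.

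Fix the second-stage coefficients and a number $L>\delta$. Let $\fD$ be the set of adapted processes with continuous paths
\[
\bd=(A_1,B_1,C_1,D_1,Q_1,R_1,G_1,K)
\]
that satisfy (H1) together with $|A_1|,|B_1|,|C_1|,|D_1|,|K|\le L$ and $Q_1,R_1,\Gamma\le LI$. It is complete for the metric $\E\sup_t|\bd(t)-\bd'(t)|$. When the second-stage coefficients are deterministic, let $\fD_{\rm det}$ be the closed subspace of deterministic data. Its metric is the uniform one. A property is \emph{generic} if it holds on a dense $G_\delta$ set.

Our main result is Theorem \ref{main}. For generic data in $\fD$, and for generic data in $\fD_{\rm det}$, Problems (MLQ) and (OT) are uniquely solvable at every $x_1\neq0$, and $V\in C^1(\R^{n_1})$. There is no restriction on the dimensions or on the rank of $D_1$. The theorem gives no test for an individual datum, and it does not cover merely measurable first-stage coefficients. Its relation to earlier work is as follows.

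\begin{itemize}
\item Existence for combined control and stopping is usually proved in a weak formulation, where the probability space is part of the solution; see Haussmann and Lepeltier \cite{HL} and, for unbounded controls, Motta and Sartori \cite{MS}. The reflected BSDE approach of El Asri, Hamad\`ene and Oufdil \cite{EHO} also uses a weak formulation, with an invertible and uncontrolled diffusion matrix. Here the filtration is prescribed, and the diffusion is controlled and has rank at most one.

\item Generic well-posedness of a single minimization problem is classical; see Stegall \cite{S} and Ioffe and Zaslavski \cite{IZ}. We use the familiar device of shrinking the sets of near-minimizers. Applied directly, it produces a residual set that depends on $x_1$. For deterministic systems, Bressan and Nguyen \cite{BN} obtain generic uniqueness at almost every initial state, and Bressan, Mazzola and Nguyen \cite{BMN} obtain a value function that is $C^1$ on an open dense set. In our theorem there is no exceptional nonzero initial state.

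\item To treat all initial states together, we add a small, rapidly oscillating deterministic matrix to $C_1$. Stochastic integrals of fast orthogonal oscillations are known to behave like independent Brownian motions (cf.\ Rootz\'en \cite{Ro}). Regularization by generic deterministic perturbations was studied for ordinary differential equations by Galeati and Gubinelli \cite{GG}. In our setting two further difficulties arise: the control can oscillate with the perturbation and cancel it, and the stopping time must be determined as well.
\end{itemize}

Section 2 reduces the problem to one stage and proves estimates that are uniform in the duration. Section 3 studies an auxiliary problem with several Brownian motions. Section 4 transfers its properties to oscillating coefficients, and Section 5 proves the main theorem. Section 6 is about deterministic coefficients. The letters $M$ and $c$ denote positive constants that may change from line to line.

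\section{Estimates for the Random-Duration Problem}

After optimizing the second stage, only the process $\ba=(A_1,B_1,C_1,D_1,Q_1,R_1,\Gamma)$ matters. \emph{In the proofs we drop the subscript $1$ from the first-stage coefficients and state.} Let $\cA$ be the set of $\alpha=(u,\tau)\in\mathcal U\times\mathcal T$ with $u=0$ on $[\tau,T]$. It is complete for the metric
\[
\rho(\alpha,\alpha')=\|u-u'\|+\E|\tau-\tau'|.
\]
For $\alpha\in\cA$, solve the first-stage equation on all of $[0,T]$ with $X(0)=x$, and put
\[
\cJ_\ba(x;\alpha)=\E\Big\{\int_0^\tau\big[\ip{QX}{X}+\ip{Ru}{u}\big]dt+\ip{\Gamma(\tau)X(\tau)}{X(\tau)}\Big\},\qquad
\cV_\ba(x)=\inf_{\alpha\in\cA}\cJ_\ba(x;\alpha).
\]
By Tang's theorem,
\begin{equation}\label{reduce}
2J(x;u,\tau)\ge\cJ_\ba(x;u\one_{[0,\tau)},\tau),
\end{equation}
with equality exactly when $u$ is the optimal second-stage control on $[\tau,T]$. Thus $\cV_\ba=2V$, and this function is homogeneous of degree two.

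The usual estimate $\E\sup_t|X(t)|^2\le M(|x|^2+\|u\|^2)$ shows that $\cJ_\ba$ is Lipschitz on bounded sets of $(x,u)$, uniformly in $\tau$ and in the data. By dominated convergence, $\cJ_\ba$ and $\nabla_x\cJ_\ba$ are continuous on $\R^{n_1}\times\cA$. For fixed $x$ and $\tau$, the cost is a uniformly convex quadratic functional of $u$. Its minimizer $u^\tau$ satisfies
\begin{equation}\label{convex}
\cJ_\ba(x;u^\tau,\tau)=\ip{P_1^\tau(0)x}{x},\qquad
\cJ_\ba(x;u,\tau)\ge\cJ_\ba(x;u^\tau,\tau)+\delta\|u-u^\tau\|^2.
\end{equation}

The process $\ba$ takes values in the compact convex set $\cS$ defined by
\[
|A|,|B|,|C|,|D|\le L,\qquad 0\le Q,\Gamma\le LI,\qquad\delta I\le R\le LI.
\]
Let $\fA$ be the space of continuous adapted $\cS$-valued processes, metrized like $\fD$, and let $\fA_{\rm det}$ be its deterministic subspace.

\begin{lemma}\label{lift}
Under the map $\bd\mapsto\ba$, the preimage of an open dense subset of $\fA$ is open and dense in $\fD$. The same holds for $\fA_{\rm det}$ and $\fD_{\rm det}$.
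\end{lemma}

\begin{proof}
The map is continuous. Replacing $(G_1,K)$ by $((1-s)G_1+sLI,\sqrt{1-s}\,K)$ shows that the data with $G_1\ge\kappa I$ for some $\kappa>0$ are dense. Take such a $\bd$. For $\ba'\in\fA$ set
\[
\chi=(1-|\Gamma'-\Gamma|/\kappa)^+,\qquad K'=\chi K,\qquad G_1'=\Gamma'-\chi^2K^\top PK.
\]
Where $\chi>0$ we have $G_1'\ge G_1-\kappa I\ge0$, and elsewhere $G_1'=\Gamma'\ge0$. This gives a preimage $\bd'\in\fD$ of $\ba'$ with $|\bd'-\bd|\le M_\kappa|\ba'-\ba|$. The construction preserves deterministic data.
\end{proof}

The next proof is a stopping time version of Gehring's higher integrability argument \cite{G}. It applies without change to a system driven by several Brownian motions.

\begin{lemma}\label{gehring}
There are $p>1$, $q<\infty$ and $M$ with the following property. If $\ba,\ba'\in\fA$, $|x|=1$, $\tau\in\mathcal T$, and $(X,u^\tau)$ is optimal for $\ba$ and the duration $\tau$, then
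\[
\E\Big(\sup_t|X|^2+\int_0^T|u^\tau|^2dt\Big)^p\le M,\qquad
|\cJ_\ba(x;u^\tau,\tau)-\cJ_{\ba'}(x;u^\tau,\tau)|\le M\|\Delta\|_{L^q},
\]
where $\Delta=\sup_t|\ba-\ba'|$. Consequently $\ip{P_1^\tau(0)x}{x}$ and $\cV_\ba(x)$ change by at most $M\|\Delta\|_{L^q}$ when $\ba$ is replaced by $\ba'$.
\end{lemma}

\begin{proof}
Let $\zeta\in\mathcal T$. Switching off the control after $\zeta$, on any event in $\cF_\zeta$, cannot lower the cost. Hence $\E[\int_\zeta^T|u^\tau|^2dt\mid\cF_\zeta]\le M|X(\zeta)|^2$. The continuous increasing process $\xi_t=\sup_{s\le t}|X(s)|^2+\int_0^t|u^\tau|^2ds$ therefore satisfies
\[
\E[\xi_T-\xi_\zeta\mid\cF_\zeta]\le M\xi_\zeta,\qquad\xi_0=1 .
\]
For $l\ge1$ take $\zeta=\inf\{t:\xi_t>l\}\wedge T$. With $h(l)=\E(\xi_T-l)^+$ we get
\[
h(l)\le Ml\,\mathbb P(\xi_T>l)=-Ml\,h'(l)\quad\text{a.e.}
\]
So $h(l)\le h(1)l^{-1/M}$, which bounds $\E\xi_T^p$ for $1<p<1+1/M$.

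Put $q=2p/(p-1)$, and let $X'$ be the state for $\ba'$ under the same control. Then
\[
\E\sup_t|X-X'|^2\le M\E(\Delta^2\xi_T)\le M\|\Delta\|_{L^q}^2,\qquad\E(\Delta\xi_T)\le M\|\Delta\|_{L^q}.
\]
These bounds give the second estimate. The last assertion follows by exchanging $\ba$ and $\ba'$.
\end{proof}

Consider the nonempty closed sets of near-minimizers
\[
\cN(\ba,x,\kappa)=\{\alpha\in\cA:\cJ_\ba(x;\alpha)\le\cV_\ba(x)+\kappa\},\qquad\kappa>0,
\]
and define
\[
\mathcal O_\e=\Big\{\ba\in\fA:\ \sup_{|x|=1}\operatorname{diam}\cN(\ba,x,\kappa)<\e\ \text{ for some }\kappa>0\Big\}.
\]

\begin{lemma}\label{open}
For $|x|=1$ and $\kappa\le1$,
\begin{equation}\label{incl}
\cN(\ba',x,\kappa)\subset\cN\big(\ba,x,M(\sqrt\kappa+\|\Delta\|_{L^q})\big).
\end{equation}
In particular, $\mathcal O_\e$ is open.
\end{lemma}

\begin{proof}
Let $(u,\tau)$ belong to the left side, and let $u'$ be optimal for $\ba'$ and $\tau$. By \eqref{convex}, $\|u-u'\|^2\le\kappa/\delta$. Lemma \ref{gehring} gives
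\[
\cJ_\ba(x;u,\tau)\le\cJ_{\ba'}(x;u',\tau)+M(\sqrt\kappa+\|\Delta\|_{L^q})\le\cV_\ba(x)+M(\sqrt\kappa+\|\Delta\|_{L^q}).
\]
Since $\Delta$ is uniformly bounded, $\|\Delta\|_{L^q}\to0$ as $\ba'\to\ba$. Openness follows.
\end{proof}

The next two sections prepare the proof that $\mathcal O_\e$ is dense.

\section{An Auxiliary Problem with Several Brownian Motions}

Let $k\ge0$ and $\eta>0$. Let
\[
\bff=(A,B,C,D,Q,R,\Gamma):[-1,T]\times\R^k\to\cS,\qquad\phi:[-1,T]\to\R^k
\]
be smooth, with bounded derivatives of all orders. Put $N=k+n_1^2$ and $(\phi_0,C_0)=(\phi,C)$. For $1\le i\le N$, let $(\phi_i,C_i)$ run through the pairs $(\eta b,0)$ and $(0,\eta E)$, where $b$ and $E$ range over the standard bases of $\R^k$ and $\R^{n_1\times n_1}$. Write
\[
y=(z,x)\in\R^k\times\R^{n_1},\qquad
\sigma_i=\binom{\phi_i}{C_ix},\qquad\hat D=\binom0D,\qquad g(t,y)=\ip{\Gamma(t,z)x}{x}.
\]
Then
\begin{equation}\label{ell}
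\sum_{i=1}^N\sigma_i\sigma_i^\top=\eta^2\operatorname{diag}(I_k,|x|^2I_{n_1}).
\end{equation}

On an auxiliary space take independent Brownian motions $W^0,\dots,W^N$. For a square integrable adapted control $\bu=(u_0,\dots,u_N)$, with each $u_i$ in $\R^m$, let $Y=(Z,X)$ solve
\[
dY(s)=\binom0{AX+Bu_0}ds+\sum_{i=0}^N(\sigma_i+\hat Du_i)\,dW^i(s),\qquad Y(0)=y.
\]
The coefficients are evaluated at time $t+s$ and at the current state.

\medskip
\fbox{\textbf{Problem (AUX)}} Given $(t,y)$, find
\[
v(t,y)=\inf_{\bu,\ \tau\le T-t}\E\Big\{\int_0^\tau\Big[\ip{QX}{X}+\sum_{i=0}^N\ip{Ru_i}{u_i}\Big]ds+g(t+\tau,Y(\tau))\Big\}.
\]

Each noise has its own control. This accounts for the ability of the original control to follow an oscillation. Clearly $0\le v\le g$, $v(T,\cdot)=g(T,\cdot)$, and $v$ is homogeneous of degree two in $x$. For a function $\varphi(t,y)$ set
\begin{align*}
\cL[\varphi]&=\varphi_t+\ip{Ax}{\varphi_x}+\ip{Qx}{x}+\frac12\sum_{i=0}^N\ip{\varphi_{yy}\sigma_i}{\sigma_i},\\
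\cR[\varphi]&=R+\tfrac12D^\top\varphi_{xx}D,\qquad
\ell_i[\varphi]=\tfrac12\big(\hat D^\top\varphi_{yy}\sigma_i+\delta_{i0}B^\top\varphi_x\big),\\
\cH[\varphi](\bu)&=\cL[\varphi]+\sum_{i=0}^N\big(\ip{\cR[\varphi]u_i}{u_i}+2\ip{\ell_i[\varphi]}{u_i}\big).
\end{align*}
Thus $\cH[\varphi](\bu)$ is the drift of $\varphi$ along $Y$ plus the running cost. Where $\cR[\varphi]>0$, its minimum $\cH_*[\varphi]$ is attained at the point $\bu[\varphi]$ with components $u_i[\varphi]=-\cR[\varphi]^{-1}\ell_i[\varphi]$.

The Hessian bound below follows the classical method of combining semiconcavity with ellipticity; see \cite{K1}. The additional point is that the perturbation forces $\cR[v]$ to be uniformly positive.

\begin{lemma}\label{reg}
The function $v$ is locally Lipschitz. Its distributional Hessian in $y$ is a function, and almost everywhere
\begin{gather}
|v_t|+|v_z|+|v_{zz}|\le M|x|^2,\qquad|v_x|+|v_{xz}|\le M|x|,\qquad|v_{xx}|\le M,\label{bounds}\\
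\cH[v](\bu)\ge0\ \text{ for all }\bu,\qquad\cR[v]\ge cI.\label{strict}
\end{gather}
The constants depend only on $T,\delta,\eta$, the dimensions, and the bounds on $\bff,\phi$ and their derivatives.
\end{lemma}

\begin{proof}
For $|x|\le2$, the infimum may be restricted to $\|\bu\|\le M$. Fix such a control and $\tau$. The first two derivatives of $X$ with respect to $y$ solve linear equations with bounded coefficients. Their suprema are bounded in $L^2$, so the cost has uniformly bounded first and second derivatives in $y$. Hence $v(t,\cdot)$ is Lipschitz and semiconcave on $\{|x|\le2\}$, uniformly in $t$.

Next let $|x|=1$ and compare the initial times $t$ and $t+h$. On the common horizon $[0,T-t-h]$, the supremum of the difference of the coefficient processes is $O(h)$ in $L^q$. By Lemma \ref{gehring}, the two values on this horizon differ by $O(h)$. Extending the horizon by $h$ cannot increase the value. It lowers the value by at most $Mh$, by It\^o's formula for $g$, since $\cR[g]\ge\delta I$ and $\cH_*[g]\ge-M|x|^2$. Thus $|v_t|\le M|x|^2$.

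We use dynamic programming in the following form. If $\zeta$ is the exit time of $(t+s,Y(s))$ from a bounded cylinder, then
\begin{equation}\label{dpp}
\begin{aligned}
v(t,y)=\inf_{\bu,\tau}\E\Big\{&\int_0^{\tau\wedge\zeta}\Big[\ip{QX}{X}+\sum_i\ip{Ru_i}{u_i}\Big]ds\\
&+\one_{\{\tau<\zeta\}}g(t+\tau,Y(\tau))+\one_{\{\tau\ge\zeta\}}v(t+\zeta,Y(\zeta))\Big\}.
\end{aligned}
\end{equation}
For controls confined to a ball, see \cite[\S3.1]{K1} or \cite{BT}. As the radius increases, the corresponding values decrease to $v$, locally uniformly by Dini's theorem. This gives \eqref{dpp}.

For each constant $\bu$, \eqref{dpp} yields $\cH[v](\bu)\ge0$ in the viscosity sense. A continuous viscosity subsolution of a linear degenerate elliptic equation with smooth coefficients is a distributional subsolution \cite{I}. Hence the inequality holds in distributions.

Work in the region $1/2<|x|<2$. By semiconcavity, $\mu=MI-v_{yy}$ is a nonnegative matrix-valued measure. The inequality $\cL[v]=\cH[v](0)\ge0$ gives $\sum_i\ip{\mu\sigma_i}{\sigma_i}\le M\,dt\,dy$. By \eqref{ell}, $\mu$ has a bounded density. Homogeneity now gives \eqref{bounds}. No singular part occurs on $\{x=0\}$, because $v=O(|x|^2)$ and $v_y=O(|x|)$ there. The first part of \eqref{strict} follows by considering rational $\bu$.

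Finally, fix a point with $1/2<|x|<2$ at which these conclusions hold. For a unit vector $b\in\R^m$, let $r=\ip{\cR[v]b}{b}$. Taking $u_i=sb$ and the other controls zero, we find
\[
\cL[v]+2s\ip{\ell_i[v]}{b}+s^2r\ge0\qquad(s\in\R).
\]
So $r\ge0$ and $\ip{\ell_i[v]}{b}^2\le Mr$. Summing over $i\ge1$ and using \eqref{ell} gives $|v_{yy}\hat Db|^2\le Mr$. Therefore
\[
\delta\le\ip{Rb}{b}=r-\tfrac12\ip{v_{yy}\hat Db}{\hat Db}\le r+M\sqrt r,
\]
and $r\ge c$. Homogeneity completes the proof.
\end{proof}

Let $\cC=\{(t,y):-1<t<T,\ v<g\}$. This set is open and does not meet $\{x=0\}$.

\begin{lemma}\label{smooth}
In $\cC$, the function $v$ is smooth and $\cH_*[v]=0$. The vectors $\hat\sigma_i=\sigma_i+\hat Du_i[v]$ satisfy $\sum_i\hat\sigma_i\hat\sigma_i^\top\ge cI$ locally in $\cC$.
\end{lemma}

\begin{proof}
At almost every point, $v$ has a parabolic second order Taylor expansion whose coefficients are its weak derivatives \cite[Appendix 2]{K2}. Suppose that $\cR[v]\ge cI$ and $\cH_*[v]>0$ at such a point $(t_0,y_0)\in\cC$. Let $\varphi$ be the Taylor polynomial minus $\e(t-t_0+|y-y_0|^2)$. Choose $\e$ small and then $r$ small. On $[t_0,t_0+r^2]\times\bar B_r(y_0)$ we have
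\[
\cR[\varphi]>0,\qquad\cH_*[\varphi]\ge0,\qquad g\ge\varphi+\e r^2/2 .
\]
Also $v\ge\varphi+\e r^2/2$ where $t=t_0+r^2$ or $|y-y_0|=r$. It\^o's formula and \eqref{dpp} give $v(t_0,y_0)\ge v(t_0,y_0)+\e r^2/2$, which is absurd. Thus $\cH_*[v]=0$ a.e.\ in $\cC$.

For $i\ge1$, the definition of $u_i[v]$ reads $Ru_i[v]=-\frac12\hat D^\top v_{yy}\hat\sigma_i$. Hence
\[
\sigma_i=\big(I+\tfrac12\hat DR^{-1}\hat D^\top v_{yy}\big)\hat\sigma_i .
\]
The matrix in parentheses is locally bounded. So \eqref{ell} gives the asserted ellipticity almost everywhere.

Fix $(t_0,y_0)\in\cC$, and let $a(t,y,\bu)=\sum_i(\sigma_i+\hat Du_i)(\sigma_i+\hat Du_i)^\top$. In a small cylinder around this point, $\bu[v]$ lies a.e.\ in the compact set
\[
\mathcal K=\{\bu:|\bu|\le M,\ a(t_0,y_0,\bu)\ge cI/2\},
\]
and $a(t,y,\bu)\ge cI/4$ for all $\bu\in\mathcal K$. Thus $v$ solves a.e.\ the uniformly parabolic Bellman equation $\min_{\bu\in\mathcal K}\cH[v](\bu)=0$, which has smooth coefficients. By the Evans--Krylov theory, such an equation has, for continuous data on the parabolic boundary, a continuous solution that is $C^{1+\beta/2,2+\beta}$ in the interior for some $\beta>0$ \cite[Chapter 6]{K2}. By the parabolic Aleksandrov maximum principle \cite[Chapter 3]{K2}, the solution with boundary values $v$ equals $v$. Since $\cR[v]\ge cI$, the equation $\cH_*[v]=0$ depends smoothly on its arguments. Schauder estimates then give $v\in C^\infty(\cC)$.
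\end{proof}

The last lemma of this section will exclude ties between stopping and continuing. Write $v^\lambda,\cC^\lambda$ for the objects obtained by replacing $Q$ with $Q+\lambda I$.

\begin{lemma}\label{lambda}
Suppose that $Q+\eta I\le LI$. For almost every $\lambda\in(0,\eta)$, the function $s\mapsto v^s(t,y)$ is differentiable at $\lambda$ for \emph{every} $(t,y)\in\cC^\lambda$.
\end{lemma}

\begin{proof}
As an infimum of affine functions, $v^s(t,y)$ is concave in $s$. So almost every $\lambda$ is a point of differentiability for all rational $(t,y)$. Fix such a $\lambda$ and put $q_s=(v^{\lambda+s}-v^\lambda)/s$. By Lemma \ref{gehring}, $|q_s|\le M|x|^2$. A compact cylinder in $\cC^\lambda$ therefore lies in $\cC^{\lambda+s}$ for small $|s|$.

Let $\mathcal G^s$ be the generator, including $\partial_t$, associated with the feedback $\bu[v^{\lambda+s}]$. Subtracting the two Bellman equations gives
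\[
s(\mathcal G^sq_s+|x|^2)\le0\le s(\mathcal G^0q_s+|x|^2).
\]
Hence $\mathcal Gq_s=-|x|^2$ for a pointwise convex combination $\mathcal G$ of $\mathcal G^s$ and $\mathcal G^0$. On the cylinder its coefficients are measurable, bounded and uniformly elliptic, with constants independent of $s$. The interior H\"older estimate of Krylov and Safonov \cite[Chapter 4]{K2} makes the functions $q_s$ locally equicontinuous. Their limits as $s\downarrow0$ and $s\uparrow0$ are thus continuous. They agree at rational points, hence everywhere in $\cC^\lambda$.
\end{proof}

\section{Problems with Rapidly Oscillating Coefficients}

We return to the scalar Brownian motion $W$. Put $e_0=1$ and $e_i(s)=\sqrt2\cos(2\pi is)$ for $1\le i\le N$, so that $\int_0^1e_ie_l\,ds=\delta_{il}$. For $j\ge1$ let
\[
Z_j(t)=\sum_{i=0}^N\int_0^te_i(js)\phi_i(s)\,dW(s).
\]
Define $\ba_j(t)$ to be $\bff(t,Z_j(t))$ with its component $C$ replaced by $\sum_{i=0}^Ne_i(jt)C_i$. We assume the following.

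\medskip
\textbf{(H4)} The function $\bff$ and all the processes $\ba_j$ are $\cS$-valued, also when $Q$ is replaced by $Q+\lambda I$ with $|\lambda|$ small. For every $x\ne0$, we have $(0,0,x)\in\cC$, and $\lambda\mapsto v^\lambda(0,0,x)$ is differentiable at $0$.

\begin{proposition}\label{osc}
Under {\rm(H4)}, $\ \displaystyle\lim_{j\to\infty}\sup_{|x|=1}\operatorname{diam}\cN(\ba_j,x,1/j)=0$.
\end{proposition}

\begin{proof}
By compactness of the sphere, it suffices to work along a subsequence with unit vectors $x_j\to x_*$, and to prove that $\rho(\alpha_j,\alpha_j')\to0$ for any $\alpha_j,\alpha_j'\in\cN(\ba_j,x_j,1/j)$. Write
\[
\cJ_j=\cJ_{\ba_j}(x_j;\cdot),\qquad v_*=v(0,0,x_*),\qquad w=g-v\ge0 .
\]
For $\alpha_j=(u_j,\tau_j)\in\cA$, let $X_j$ be the state and $Y_j=(Z_j,X_j)$. Call a sequence $(\alpha_j)$ \emph{regular} if $\sup_t|X_j|^2+\int_0^T|u_j|^2dt$ is bounded in $L^p$ for some $p>1$.

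\medskip
\emph{Step 1: an asymptotic completion of squares.} Let $v^\theta$, $0<\theta<1$, be the convolution of $v$ with a smooth probability density of radius $\theta$ in $(t,y)$ that samples only earlier times. Then $v^\theta$ is smooth for $0\le t\le T$. It satisfies \eqref{bounds} with $|x|+\theta$ in place of $|x|$, and $|v^\theta-v|\le M\theta(1+|x|^2)$.

Convolve \eqref{strict} for a fixed $\bu$. The coefficients are Lipschitz, so \eqref{bounds} gives
\[
\cH[v^\theta](\bu)\ge-M\theta(1+|x|^2+|\bu|^2),\qquad\cR[v^\theta]\ge(c-M\theta)I.
\]
For small $\theta$ it follows that
\begin{equation}\label{moll}
\cR[v^\theta]\ge cI/2,\qquad|\bu[v^\theta]|\le M(\theta+|x|),\qquad\cH_*[v^\theta]\ge-M\theta(1+|x|^2).
\end{equation}
Define the feedbacks
\[
U_j^\theta(t,y)=\sum_{i=0}^Ne_i(jt)u_i[v^\theta](t,y),\qquad U_j(t,y)=\sum_{i=0}^Ne_i(jt)u_i[v](t,y),
\]
the second one on $\cC$ only. The diffusion coefficient of $Y_j$ is $\sum_ie_i(jt)\sigma_i+\hat Du_j$. So the drift of $v^\theta(t,Y_j)$ plus the running cost equals
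\[
\cH_*[v^\theta]+\big|\cR[v^\theta]^{1/2}(u_j-U_j^\theta)\big|^2+\sum_{i,l=0}^N\big(e_i(jt)e_l(jt)-\delta_{il}\big)b_{il},
\]
where
\[
b_{il}=\tfrac12\ip{v^\theta_{yy}\sigma_i}{\sigma_l}-\ip{\cR[v^\theta]^{-1}\ell_i[v^\theta]}{\ell_l[v^\theta]}.
\]
The functions $b_{il}(t,y)$ do not involve the control. They are continuous and bounded by $M(1+|x|^2)$.

Let the sequence be regular, and put $[t]=\lfloor jt\rfloor/j$. Then $\E\int_0^T|Y_j(t)-Y_j([t])|^2dt\le M/j$, and $\sup_t|Y_j|$ is bounded in probability. Hence $b_{il}(t,Y_j(t))-b_{il}([t],Y_j([t]))\to0$ in measure. By uniform integrability the convergence holds in $L^1(dt\times d\mathbb P)$. Once $b_{il}$ is frozen in this way, each complete period before $\tau_j$ contributes zero to the integral of the oscillating sum. The remaining incomplete period contributes $O(1/j)$ in expectation.

The stochastic integral in It\^o's formula has mean zero, since the square root of its bracket is integrable by \eqref{bounds}. For fixed $\theta$ we obtain, as $j\to\infty$,
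\begin{equation}\label{identity}
\begin{aligned}
\cJ_j(\alpha_j)={}&v^\theta(0,0,x_*)+\E(g-v^\theta)(\tau_j,Y_j(\tau_j))\\
&+\E\int_0^{\tau_j}\Big(\cH_*[v^\theta]+\big|\cR[v^\theta]^{1/2}(u_j-U_j^\theta)\big|^2\Big)(t,Y_j)\,dt+o(1).
\end{aligned}
\end{equation}
In particular,
\begin{equation}\label{lower}
\cJ_j(\alpha_j)\ge v_*+\E w(\tau_j,Y_j(\tau_j))+\frac c2\,\E\int_0^{\tau_j}|u_j-U_j^\theta(t,Y_j)|^2dt-M\theta+o(1).
\end{equation}
Thus $\liminf_j\cJ_j(\alpha_j)\ge v_*$ for every regular sequence.

\medskip
\emph{Step 2: the matching upper bound.} For small $r>0$, the set
\[
\cC_r=\{(t,y):0\le t\le T,\ |y|\le1/r,\ w(t,y)\ge r\}
\]
is compact in $\cC$, and $w(0,0,x_j)>r$ for large $j$. By Lemma \ref{smooth}, the $U_j$ are Lipschitz in $y$ near $\cC_r$, uniformly in $j$. As $\theta\to0$, we have $\cH_*[v^\theta]\to0$ and $\sup_j|U_j^\theta-U_j|\to0$, uniformly on $\cC_r$.

Use the feedback $U_j$, and stop as soon as $w\le r$ or $|Y_j|\ge1/r$. This happens before $T$, and the closed-loop equation has a strong solution up to that time. Since $|U_j|\le M|x|$, every moment of $\sup_t|Y_j|$ is bounded uniformly in $j$ and $r$. So the sequence is regular, and the mean of $w$ at the stopping time is at most $Mr$. In \eqref{identity} let $j\to\infty$, then $\theta\to0$, then $r\to0$. This gives
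\begin{equation}\label{upper}
\limsup_j\cV_{\ba_j}(x_j)\le v_* .
\end{equation}

\emph{Step 3: comparison of two near-minimizers.} Now let $\alpha_j,\alpha_j'\in\cN(\ba_j,x_j,1/j)$. By \eqref{convex}, we may replace their controls by the optimal ones for the durations $\tau_j,\tau_j'$. Both sequences are then regular by Lemma \ref{gehring}. By \eqref{lower} and \eqref{upper}, their costs tend to $v_*$. If $\theta_j\to0$ slowly enough, we also have
\begin{equation}\label{regret}
\E w(\tau_j,Y_j(\tau_j))\to0,\qquad\E\int_0^{\tau_j}|u_j-U_j^{\theta_j}(t,Y_j)|^2dt\to0,
\end{equation}
and likewise for $\alpha_j'$.

Let $\zeta_j^r$ be the minimum of $\tau_j$, $\tau_j'$ and the first time at which either trajectory satisfies $w\le r$ or $|y|\ge1/r$. The two trajectories have the same component $Z_j$. Before $\zeta_j^r$ they stay in $\cC_r$, so
\[
|u_j-u_j'|\le M_r|X_j-X_j'|+\epsilon_j,\qquad\|\epsilon_j\|\to0 .
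\]
For fixed $r$, Gronwall's inequality gives
\[
\E\sup_{t\le\zeta_j^r}|X_j-X_j'|^2+\E\int_0^{\zeta_j^r}|u_j-u_j'|^2dt\to0 .
\]
Hence the two values of $w$ at time $\zeta_j^r$ differ by a quantity tending to zero in $L^1$. The smaller of them is at most
\[
r+w(\tau_j,Y_j(\tau_j))+w(\tau_j',Y_j'(\tau_j'))+M\sup_t|X_j|^2\,\one_{\{\sup_t(|Y_j|\vee|Y_j'|)\ge1/r\}}.
\]
By regularity, the mean of the last term tends to zero with $r$, uniformly in $j$. We can therefore choose $r_j\to0$ so slowly that $\zeta_j=\zeta_j^{r_j}\le\tau_j\wedge\tau_j'$ satisfies
\begin{equation}\label{common}
\E\int_0^{\zeta_j}|u_j-u_j'|^2dt+\E w(\zeta_j,Y_j(\zeta_j))+\E w(\zeta_j,Y_j'(\zeta_j))\to0 .
\end{equation}

The truncated sequence $\hat\alpha_j=(u_j\one_{[0,\zeta_j)},\zeta_j)$ is regular. Subtracting the identities \eqref{identity} for $\hat\alpha_j$ and $\alpha_j$, and using \eqref{moll}, we get
\[
\cJ_j(\hat\alpha_j)-\cJ_j(\alpha_j)\le\E w(\zeta_j,Y_j(\zeta_j))+M\theta+o(1).
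\]
Thus $\cJ_j(\hat\alpha_j)\to v_*$ as well.

\medskip
\emph{Step 4: comparison of the stopping times.} Consider any regular sequence whose cost tends to $v_*$, and put $m_j=\E\int_0^{\tau_j}|X_j|^2dt$. Step 1, applied with $Q+\lambda I$, gives
\[
v_*+\liminf_j\lambda m_j\ge v^\lambda(0,0,x_*)
\]
for small $\lambda$ of either sign. By (H4), $m_j\to\partial_\lambda v^\lambda(0,0,x_*)|_{\lambda=0}$. This limit is the same for $\alpha_j$ and $\hat\alpha_j$. Together with \eqref{moll} and \eqref{regret}, this yields
\begin{equation}\label{tail}
\E\int_{\zeta_j}^{\tau_j}|X_j|^2dt\to0,\qquad\E\int_{\zeta_j}^{\tau_j}|u_j|^2dt\to0 .
\end{equation}

By \eqref{moll} and \eqref{regret} again, we can write $u_j=\Theta_jX_j+\tilde\epsilon_j$, where the progressively measurable matrices $\Theta_j$ are uniformly bounded and $\|\tilde\epsilon_j\|\to0$. Let $\tilde X_j$ be the state from $x_j$ under the linear feedback $\Theta_j$. Then $\E\sup_t|X_j-\tilde X_j|^2\to0$. The process $\tilde X_j$ solves a homogeneous linear equation with bounded coefficients, so It\^o's formula gives $\sup_t\E|\tilde X_j(t)|^{-2}\le M$. Consequently
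\[
\big(\E(\tau_j-\zeta_j)\big)^2\le\E\int_{\zeta_j}^{\tau_j}|\tilde X_j|^2dt\cdot\E\int_0^T|\tilde X_j|^{-2}dt\to0 .
\]
The same arguments apply to $\alpha_j'$. With \eqref{common} and \eqref{tail}, we conclude that $\rho(\alpha_j,\alpha_j')\to0$.
\end{proof}

\section{Unique Solvability and the Equivalence of Control Problems}

\begin{theorem}\label{main}
Let the second-stage coefficients satisfy {\rm(H1)}. There is a dense $G_\delta$ subset of $\fD$ such that, for each $\bd$ in it and every $x_1\in\R^{n_1}\setminus\{0\}$, the following hold.
\begin{enumerate}
\item[\rm(i)] Problem {\rm(OT)} has exactly one solution $\bar\tau=\bar\tau(x_1)$. Problem {\rm(MLQ)} has exactly one optimal pair, namely $(\bar u,\bar\tau)$ with $\bar u$ given by \eqref{feedback}. Moreover,
\begin{equation}\label{hit}
\bar\tau=\inf\big\{t\in[0,\bar\tau]:\ip{(\Gamma(t)-P_1^{\bar\tau}(t))\bar X_1(t)}{\bar X_1(t)}\le0\big\}.
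\end{equation}
\item[\rm(ii)] Suppose that $\bd_j\to\bd$ in $\fD$, that $x_1^j\to x_1$, and that the cost of $(u_j,\tau_j)$ for $(\bd_j,x_1^j)$ exceeds the optimal value by $o(1)$. Then
\[
\E|\tau_j-\bar\tau|+\|u_j\one_{[0,\tau_j)}-\bar u\one_{[0,\bar\tau)}\|\to0 .
\]
\item[\rm(iii)] $V\in C^1(\R^{n_1})$, with $V(x_1)=\frac12\ip{P_1^{\bar\tau}(0)x_1}{x_1}$ and $\nabla V(x_1)=P_1^{\bar\tau}(0)x_1$.
\end{enumerate}
If the second-stage coefficients are deterministic, the same conclusions hold on a dense $G_\delta$ subset of $\fD_{\rm det}$.
\end{theorem}

\begin{proof}
We first show that $\mathcal O_\e$ is dense in $\fA$. Let $\ba\in\fA$. After a slight contraction towards an interior point of $\cS$, its values lie in a compact convex set $\cS_0$ in the interior of $\cS$.

Take a fine uniform grid $0=t_0<t_1<\cdots$. Choose a smooth partition of unity $(\chi_l)$ on $[-1,T]$ such that $\chi_l$ vanishes after $t_{l+2}$ and, for $l\ge1$, before $t_l$. Then $\sum_l\chi_l(t)\ba(t_l)$ approximates $\ba$ in $\fA$. Approximate each $\ba(t_l)$ in $L^1$ by a smooth $\cS_0$-valued function, with bounded derivatives, of finitely many values $W(s)$, $s\le t_l$. This gives an approximation of the form
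\[
\bff\big(t,W(t\wedge s_1),\dots,W(t\wedge s_k)\big).
\]
Next approximate $(\one_{[0,s_1]},\dots,\one_{[0,s_k]})$ in $L^2(0,T)$ by a smooth $\phi$. By Doob's inequality, $\bff(t,\int_0^t\phi\,dW)$ is as close to $\ba$ as we wish.

Fix $\bff,\phi$ and take $\eta$ small. Replace $\Gamma$ by $\Gamma-\eta\sin(\nu t)I$. For large $\nu$ we have $\cL[g](0,0,x)<0$ for all $x\ne0$, even after $Q$ is increased by $\lambda I$ with $0\le\lambda\le\eta$. Waiting briefly with zero control is then cheaper than stopping at once, so $(0,0,x)\in\cC^\lambda$. Choose $\lambda$ by Lemma \ref{lambda} and replace $Q$ by $Q+\lambda I$. For small $\eta$ all values stay in a compact subset of the interior of $\cS$, and (H4) holds.

The distance from $\ba_j$ to the approximation constructed above is $O(\eta)$, uniformly in $j$. By Proposition \ref{osc}, $\ba_j\in\mathcal O_\e$ for large $j$. This proves density. If $\ba$ is deterministic, we take $k=0$, and every $\ba_j$ is deterministic. So $\mathcal O_\e\cap\fA_{\rm det}$ is dense in $\fA_{\rm det}$.

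By Lemmas \ref{lift} and \ref{open} and Baire's theorem, the data with $\ba\in\bigcap_{l\ge1}\mathcal O_{1/l}$ form a dense $G_\delta$ set in $\fD$, and likewise in $\fD_{\rm det}$. Fix such data.

\medskip
(i) For $|x|=1$, the nested closed sets $\cN(\ba,x,\kappa)$ have diameters tending to zero with $\kappa$. Since $\cA$ is complete, their intersection is a single point $\bar\alpha(x)$. By homogeneity, $\cJ_\ba(x;\cdot)$ has a unique minimizer for every $x\ne0$. By \eqref{convex}, $\tau$ solves Problem (OT) if and only if $(u^\tau,\tau)=\bar\alpha(x)$. By \eqref{reduce}, a pair solves Problem (MLQ) if and only if it consists of $\bar\alpha(x)$ followed by the optimal second-stage control. This proves unique solvability, and Tang's theorem gives \eqref{feedback}.

Let $\zeta$ be the right side of \eqref{hit}. Stopping at $\zeta$ replaces the conditional remaining cost $\ip{P_1^{\bar\tau}\bar X_1}{\bar X_1}(\zeta)$ in $\cJ_\ba$ by $\ip{\Gamma\bar X_1}{\bar X_1}(\zeta)$, which is not larger. Uniqueness gives $\zeta=\bar\tau$.

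\medskip
(ii) We may normalize the initial states to unit length. By \eqref{reduce}, \eqref{incl} and Lipschitz continuity in the initial state, $(u_j\one_{[0,\tau_j)},\tau_j)\in\cN(\ba,x_1,\kappa_j)$ with $\kappa_j\to0$. So these pairs converge to $\bar\alpha(x_1)$.

\medskip
(iii) By (ii), $\bar\alpha$ is continuous on $\R^{n_1}\setminus\{0\}$. We have
\[
\cJ_\ba(x';\bar\alpha(x'))-\cJ_\ba(x;\bar\alpha(x'))\le\cV_\ba(x')-\cV_\ba(x)\le\cJ_\ba(x';\bar\alpha(x))-\cJ_\ba(x;\bar\alpha(x)).
\]
Since $\nabla_x\cJ_\ba$ is jointly continuous, $\cV_\ba$ is $C^1$ away from the origin. By homogeneity it is $C^1$ everywhere. The quadratic form $x\mapsto\frac12\ip{P_1^{\bar\tau(x_1)}(0)x}{x}$ touches $V$ from above at $x_1$, which identifies the gradient.
\end{proof}

\begin{remark}\label{rem}
Any of $A_1,B_1,D_1,R_1$ may be frozen at an admissible constant matrix. The theorem then holds in the resulting closed subspace of data, because the proof need not change these coefficients.

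In contrast, deterministic perturbations of the weights alone do not suffice. Take $n_1=2$, $L>3$, and $A_1=B_1=C_1=D_1=Q_1=0$. Let $\Gamma$ interpolate linearly between $\operatorname{diag}(1,2)$, $3I$ and $\operatorname{diag}(2,1)$ at the times $0,T/2,T$. For all nearby deterministic weights,
\[
2V(x)=\min_{0\le r\le T}\Big\langle\Big(\Gamma(r)+\int_0^rQ_1\,dt\Big)x,x\Big\rangle ,
\]
and $r=T/2$ is not optimal for any $x\ne0$. The minimum over $[0,T/2]$ minus the minimum over $[T/2,T]$ changes sign on the unit circle. So some nonzero initial state has two optimal times.
\end{remark}

\section{Cases with Deterministic Coefficients}

We first show that the existence statement in Theorem \ref{main} does not extend to all data, even smooth deterministic ones.

\begin{example}\label{ex}
Let $n_1=2$, $m=1$, $T=2\pi$, $K=0$, $A_1=B_1=C_1=Q_1=0$, $D_1=(1,0)^\top$, $R_1(t)=1+t$, and
\[
\ip{G_1(t)x}{x}=(x^1-2x^2\sin t)^2+3(x^2)^2\cos^2t,\qquad x=(x^1,x^2).
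\]
Start at $x=(a,1)$ with $|a|<1$. The first coordinate is $X^1=a+\int_0^\cdot u\,dW$, and the second is constant. Since $\E\int_0^\tau u^2dt=\E X^1(\tau)^2-a^2$,
\[
\cJ_\ba(x;u,\tau)=2-a^2+\E\Big\{\int_0^\tau t\,u^2dt+2\big(X^1(\tau)-\sin\tau\big)^2+\cos^2\tau\Big\}.
\]
By martingale representation, some control supported in $[0,\e]$ achieves $X^1(\e)\in\{1,-1\}$. Stop at $\pi/2$ or $3\pi/2$ accordingly. The cost is at most $2-a^2+\e$, so the infimum is $2-a^2$. Attaining it would require $u=0$, $\sin\tau=a$ and $\cos\tau=0$, which is impossible. By homogeneity, Problems (MLQ) and (OT) have no solution anywhere in the open cone $|x^1|<|x^2|$.
\end{example}

Proposition 4.2 in the arXiv version of \cite{HLY} asserts that deterministic coefficients always admit a deterministic optimal time. Example \ref{ex} contradicts this. (The journal version treats deterministic times as a restricted class; see also \cite{FPC} for sufficient conditions in a related Gaussian model.) For $n_1\ge2$, the failure is in fact typical.

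\begin{theorem}\label{random}
Let $n_1\ge2$, and let the second-stage coefficients be deterministic. For an open dense set of data in $\fD_{\rm det}$,
\begin{equation}\label{gap}
V(x_1)<\frac12\min_{r\in[0,T]}\ip{P_1^r(0)x_1}{x_1}\qquad\text{for every }x_1\ne0 .
\end{equation}
Thus, for generic data in $\fD_{\rm det}$ and every $x_1\ne0$, the optimal time exists, is unique, and is not deterministic.
\end{theorem}

\begin{proof}
Both sides of \eqref{gap} are continuous on the unit sphere. By Lemma \ref{gehring}, the property is open in $\fA_{\rm det}$. By Lemma \ref{lift}, it remains to prove density there.

Let $E^{(1)},E^{(2)},\dots$ cycle through the standard basis of $\R^{n_1\times n_1}$, and set
\[
\Xi(t)=\sum_{l\ge1}2^{-2l/5}\cos(2^lt)E^{(l)} .
\]
This function is H\"older of order $2/5$. If $\ell$ is a nonzero linear functional, then $f=\ell\circ\Xi$ is not H\"older of order $9/20$ at any point. The argument is the classical one for lacunary series. Take a Schwartz function $\psi$ whose Fourier transform is supported in $(1/2,2)$ and equals $1$ at $1$. Then
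\[
\Big|\int\big(f(t+2^{-l}s)-f(t)\big)\psi(s)\,ds\Big|=\tfrac12\,2^{-2l/5}|\ell(E^{(l)})|,
\]
and the right side is not $O(2^{-9l/20})$. Freezing the vectors at a given time, we deduce the following fact.

\medskip
$(*)$ If the vector functions $a,b$ and the scalar function $\ip{a}{\Xi b}$ are H\"older of order $9/20$ on an open interval, and $b$ never vanishes, then $a=0$ there.

\medskip
Smooth functions with values in the interior of $\cS$ are dense in $\fA_{\rm det}$. Take one, and add $\eta\Xi$ to its component $C$, with $\eta>0$ small. Put
\begin{gather*}
\Theta=(R+D^\top\Gamma D)^{-1}(B^\top\Gamma+D^\top\Gamma C),\\
H=\dot\Gamma+\Gamma A+A^\top\Gamma+C^\top\Gamma C+Q-\Theta^\top(R+D^\top\Gamma D)\Theta .
\end{gather*}
Add $\gamma(t)I$ to $\Gamma$, where $\gamma$ is smooth and uniformly small, with $-\dot\gamma(0)$ and $\dot\gamma(T)$ large. This makes $H(0)<0<H(T)$. The curve $H$ is H\"older of order $2/5$, so its range has Hausdorff dimension at most $5/2$. The space of symmetric matrices has dimension at least $3$. By adding a small constant matrix to $Q$, we can therefore also arrange that $H(t)\ne0$ for all $t$. We claim that \eqref{gap} holds for these data.

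It\^o's formula gives
\[
\cJ_\ba(x;u,\tau)=\ip{\Gamma(0)x}{x}+\E\int_0^\tau\Big(\ip{HX}{X}+\big|(R+D^\top\Gamma D)^{1/2}(u+\Theta X)\big|^2\Big)dt .
\]
Suppose that a deterministic $r$ is optimal for some $x\ne0$. The optimal state solves $dX=\tilde AX\,dt+\tilde CX\,dW$ on $[0,r]$, with continuous deterministic $\tilde A,\tilde C$. In particular it never vanishes. Put $\xi=\ip{H(r)X(r)}{X(r)}$.

If $r<T$, continue on $\{\xi<0\}$ for a time $h$ with $u=-\Theta X$. The cost changes by $-h\E\xi^-+o(h)$, so $\xi\ge0$ a.s. If $r>0$, stop at $r-h$ on $\{\ip{H(r)X(r-h)}{X(r-h)}>0\}$. The cost changes by at most $-h\E\xi^++o(h)$, so $\xi\le0$ a.s. Since $H(0)<0<H(T)$, it follows that $0<r<T$ and $\xi=0$ a.s.

Let $\Pi$ solve
\[
\dot\Pi+\Pi\tilde A+\tilde A^\top\Pi+\tilde C^\top\Pi\tilde C=0,\qquad\Pi(r)=H(r).
\]
The martingale $\ip{\Pi X}{X}$ vanishes at $r$, hence on $[0,r]$. Its diffusion coefficient $2\ip{\Pi X}{\tilde CX}$ vanishes too. The Riccati feedback formula gives
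\[
\tilde C=\eta S\,\Xi+F,\qquad S=(I+DR^{-1}D^\top P_1^r)^{-1},
\]
where $S$ and $F$ are $C^1$. The paths of $X$ are H\"older of order $9/20$. So $(*)$, with $a=S^\top\Pi X$ and $b=X$, gives $\Pi X=0$ on $(0,r)$.

The diffusion coefficient $\Pi\tilde CX$ of $\Pi X$ must then vanish. Apply $(*)$ again, with $a=S^\top\Pi a_0$ for an arbitrary constant vector $a_0$ and $b=X$. We obtain $\Pi=0$ on $(0,r)$. Thus $H(r)=0$, a contradiction. This proves \eqref{gap}, and the last assertion follows from Theorem \ref{main}.
\end{proof}

\end{document}
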